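Claude

*Autonomous unpublished manuscript*

Research article

# Concentration with data-dependent weights on finite product spaces: variance bounds under all external fields imply Talagrand's inequality

**Abstract:** A sum with fixed weights is sub-Gaussian if its variance is bounded throughout the exponential family generated by the data. We extend this principle to data-dependent weights, for every distribution on a finite product space. Suppose that all functions with data-dependent weights of Euclidean norm at most one (for binary data, all convex 1-Lipschitz functions) have variance at most $V\ge1$ under every external field. Then they are sub-Gaussian with variance proxy $CV^3$, where $C$ is absolute, and Talagrand's convex distance inequality holds. Conversely, that inequality implies a variance bound. We also give a criterion with explicit constants that involves only conditional means given one coordinate. It yields Talagrand's inequality for attractive pairwise models of bounded counts on arbitrary graphs, with a constant polynomial in the maximal susceptibility over external fields. It also yields the inequality, with an absolute constant, for the vertices covered by a weighted random matching of any graph.

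**Keywords:** data-dependent weights; convex distance inequality; exponential families; Ising model; random matchings

**Mathematics Subject Classification:** 60E15, 60K35

## 1. Introduction

Non-asymptotic analysis of regularized estimators leads to sums $\sum_i w_i(\hat\theta)Y_i$ in which the estimator $\hat\theta$ is computed from the same observations $Y_i$. For independent sub-Gaussian observations, Zhang and Huang [21] treated such sums by taking the supremum over $\theta$ and concentrating it around its mean. For count data they considered two further tools: sub-Gaussian bounds derived from exponential families, and a strong form of discrete midpoint log-concavity.

The second tool would allow dependent observations, but its hypothesis is too strong. For neighbouring lattice points, the left side of [21, (3.12)] vanishes while the right side is positive. Midpoint log-concavity alone is too weak, since it includes Ising models at low temperature. The first tool has a classical form that needs no independence.

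**Lemma 1.** *[Concentration for fixed weights] Let $Y\in\mathbb R^n$ be bounded with law $\mu$, and let $\mu_\theta(dy)\propto e^{\langle\theta,y\rangle}\mu(dy)$. If $\operatorname{Var}_{\mu_\theta}\langle w,Y\rangle\le V$ for all $\theta\in\mathbb R^n$, then*
$$\log \mathrm E e^{t\langle w,Y-\mathrm EY\rangle}\le Vt^2/2,\qquad t\in\mathbb R .$$

Indeed, the second derivative of the left side is the variance under $\mu_{tw}$. This argument fails when $w$ depends on $Y$, because tilting by $\sup_w\langle w,Y\rangle$ leaves the exponential family.

Our goal is to show that the conclusion survives. On finite product spaces, a variance bound for data-dependent weights, valid under all external fields, implies Gaussian tails. The constants do not depend on the dimension, the alphabets or the smallest probabilities. Thus, within any class of laws closed under external fields, the convex distance inequality of Talagrand [20] is equivalent to a variance bound.

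For dependent data, that inequality and convex concentration have been derived from:

- contraction or mixing conditions [13, 18];
- a Dobrushin condition [16];
- approximate tensorization of entropy [1];
- the special structure of Bernoulli variables conditioned on their sum [2].

Variance inequalities for a single law usually give only exponential tails. Examples are the convex Poincaré inequality [3] and Milman's theorem [15] for log-concave measures, the closest analogue of our result. Covariance bounds under all external fields are used in [5, 8] to control linear statistics by entropy. Under such a bound, Eldan and Shamir [10] obtained dimension-dependent variance estimates for Hamming-Lipschitz functions. Our hypothesis is stronger than theirs, but it is necessary for our conclusion. To our knowledge, the equivalence is new.

Section two states the results and applies them to two classes of dependent data. Section three contains the proofs, and section four concludes.

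## 2. Concentration for dependent data

### 2.1. Main results

Let $Y=(Y_1,\dots,Y_n)$ have law $\mu$ on a product $\Omega=\prod_i\Omega_i$ of finite sets. Write $|\cdot|$ for the Euclidean norm and
$$d_v(x,y)=\sum_{i=1}^n v_i1\{x_i\ne y_i\},\qquad v\in[0,\infty)^n .$$

**Definition 1.** *[Data-dependent weights] A function $f:\Omega\to\mathbb R$ has weights $w:\Omega\to[0,\infty)^n$ if*
$$f(x)-f(y)\le d_{w(x)}(x,y)\qquad\text{for all }x,y\in\Omega .$$
*The class of functions having weights with $\max_x|w(x)|\le1$ is denoted by $\mathcal L$.*

On $\{0,1\}^n$, the class $\mathcal L$ consists of the restrictions of convex 1-Lipschitz functions. On any $\Omega$, it contains the convex distance to a nonempty set $\mathcal A$,
$$D_{\mathcal A}(x)=\max_{|v|\le1}\ \min_{y\in\mathcal A}d_v(x,y).$$

An *external field* replaces $\mu(x)$ by the law proportional to $\mu(x)\exp\{\sum_ih_i(x_i)\}$, for arbitrary real functions $h_i$. Let $\mathcal T(\mu)$ be the closure of the set of these laws. For binary data it is the closure of the family in Lemma 1. It contains the set $\mathcal P(\mu)$ of laws obtained from $\mu$ by conditioning on the values of some coordinates.

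**Theorem 1.** *[Bounded variance implies Gaussian tails] Let $V\ge1$, and suppose that*
$$\operatorname{Var}_\rho f\le V\qquad\text{for all }f\in\mathcal L,\ \rho\in\mathcal T(\mu).\tag{2.1}$$
*There is an absolute constant $C$ such that, with $A=CV^3$, every $\rho\in\mathcal T(\mu)$ satisfies*
$$\log \mathrm E_\rho e^{t(f-\mathrm E_\rho f)}\le At^2,\qquad f\in\mathcal L,\ t\in\mathbb R,\tag{2.2}$$
$$\rho(\mathcal A)\,\rho(D_{\mathcal A}\ge r)\le e^{-r^2/(8A)},\qquad \emptyset\neq\mathcal A\subset\Omega,\ r\ge0.\tag{2.3}$$
*Conversely, if (2.3) holds on $\mathcal T(\mu)$ with some $A$, then (2.1) holds with $V=32A$.*

A variance bound for $\mu$ alone is not enough. Let $Y=(1,\dots,1)$ with probability $1/n$ and $Y=0$ otherwise. Every $f\in\mathcal L$ has variance at most one, yet $|Y|=\sqrt n$ with probability $1/n$.

The next criterion has explicit constants. It uses only the response of $f$ to single coordinates,
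$$\Gamma_\rho(f)=\sum_{i=1}^n\operatorname{Var}_\rho\big(\mathrm E_\rho[f\mid Y_i]\big).$$

**Theorem 2.** *[A one-coordinate criterion] Let $K\ge1$. Suppose that, for all $\rho\in\mathcal T(\mu)$ and all $f$ with weights $w$,*
$$\Gamma_\rho(f)\le K\,\mathrm E_\rho|w|^2 .\tag{2.4}$$
*Then, under $\mu$, every $f$ with weights $w$ satisfies*
$$\mathrm E\exp\{f-\mathrm Ef-K|w|^2\}\le1,\qquad \log \mathrm Ee^{\mathrm Ef-f}\le2K\,\mathrm E|w|^2 .\tag{2.5}$$
*In particular, $\mu$ satisfies (2.2) and (2.3) with $A=2K$.*

*Suppose instead that (2.4) holds only on $\mathcal P(\mu)$, and that every nonzero probability $\rho(Y_i=a)$, $\rho\in\mathcal P(\mu)$, is at least $b$. Then the same conclusions hold with $2K/b$ in place of $K$.*

Local inequalities of the type (2.4) were used in [7] to prove Poincaré inequalities. Here they give Gaussian concentration. As a consequence, a spectral gap can replace the entropy inequality assumed in [1].

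**Corollary 1.** *[Concentration from a spectral gap] If $\operatorname{Var}_\rho f\le P\,\mathrm E_\rho|w|^2$ for all $f$ with weights $w$, then $\rho$ satisfies (2.4) with $K=2P^2$. This applies when the Glauber dynamics of $\rho$, updating each coordinate at rate one, has spectral gap at least $1/P$.*

### 2.2. Applications: Weighted sums, attractive models and matchings

We first return to estimated weights.

**Corollary 2.** *[Weighted sums of dependent observations] Suppose that $\mu$ satisfies (2.2) and each $\Omega_i$ lies in an interval of length $M$. For arbitrary functions $w_i(\cdot)$ with values in $[-1,1]$, put*
$$Z=\sup_\theta\Big|\frac1n\sum_{i=1}^nw_i(\theta)(Y_i-\mathrm EY_i)\Big| .$$
*With probability at least $1-\delta$,*
$$|Z-\mathrm EZ|\le2M\sqrt{A\log(2/\delta)/n}.$$
*If $w_i(\theta)=x_i^\top\theta$, with $\|x_i\|_\infty\le1$ and $\theta$ in the unit $\ell_1$ ball of $\mathbb R^p$, then $\mathrm EZ\le2M\sqrt{A\log(2p)/n}$.*

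The variable $Z$ bounds the sum at every estimator $\hat\theta$. For a fixed design and a loss that is affine in the response and Lipschitz in the parameter, the local stochastic Lipschitz constant of [21] is a multiple of such a supremum.

Our first model is a law on $\{0,\dots,M\}^n$, $M\ge1$, of the form
$$\mu(x)\propto\prod_ip_i(x_i)\prod_{i<j}\phi_{ij}(x_i,x_j),\tag{2.6}$$
with positive factors. We call it *attractive* if
$$\phi_{ij}(a,c)\phi_{ij}(a',c')\ge\phi_{ij}(a,c')\phi_{ij}(a',c)\qquad(a\ge a',\ c\ge c').$$
This includes the midpoint log-concave laws with potential $\sum_iU_i(x_i)+\sum_{i<j}U_{ij}(x_i-x_j)$, where all terms are finite and convex. With $N=\sum_iY_i$, define the *maximal susceptibility*
$$\chi=\sup_{\rho\in\mathcal T(\mu)}\ \max_{i,a,a'}\big(\mathrm E_\rho[N\mid Y_i=a]-\mathrm E_\rho[N\mid Y_i=a']\big),$$
where $a,a'$ have positive probability. Note that $\chi\ge M$.

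**Theorem 3.** *[Attractive pairwise models] Every attractive law (2.6) satisfies (2.4) on $\mathcal T(\mu)$ with $K=16\chi^4$. Hence it satisfies (2.2) and (2.3) with $A=32\chi^4$.*

For $M=1$, these are the ferromagnetic Ising models with arbitrary fields and spins $\sigma_i=2Y_i-1$. Positive association and the inequality of Ding, Song and Sun [9] (see [17, Section 4]) give, under every field,
$$0\le \mathrm E[\sigma_j\mid\sigma_i=1]-\mathrm E[\sigma_j\mid\sigma_i=-1]\le2\langle\sigma_i\sigma_j\rangle_0,$$
where $\langle\cdot\rangle_0$ is the zero-field expectation. Thus $\chi=\max_i\sum_j\langle\sigma_i\sigma_j\rangle_0$ is the usual susceptibility.

For vertex-transitive couplings and zero field, $N/\sqrt n$ has variance $\chi/4$. The best constant in (2.2) then lies between $\chi/8$ and $32\chi^4$. By comparison, the log-Sobolev bound of Bauerschmidt and Dagallier [6] involves the exponential of the integrated susceptibility, and becomes polynomial under a mean-field bound. Theorem 3 is polynomial on every weighted graph.

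Our second model allows hard constraints. Give the edges and vertices of a finite graph nonnegative weights. Sample a matching with probability proportional to the product of the weights of its edges and of its uncovered vertices, assuming that some matching has positive weight. Let $Y_i=1$ if vertex $i$ is covered, and $Y_i=0$ otherwise.

**Theorem 4.** *[Random matchings] For every graph and all such weights, the law $\mu$ of $Y$ satisfies (2.4) on $\mathcal T(\mu)$ with $K=4$. Hence it satisfies (2.2) and (2.3) with $A=8$.*

Forcing one side of a bipartite graph to be covered gives every law on $k$-subsets proportional to the $k\times k$ subpermanents of a nonnegative $k\times n$ matrix. Matrices of rank one give the conditioned Bernoulli laws of [2].

## 3. Theoretical proofs

### 3.1. Proofs of main results

We write $\rho f$ for $\mathrm E_\rho f$ and $H(\nu|\rho)$ for relative entropy, and we use the Gibbs formula
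$$\log\rho e^f=\max_\nu\{\nu f-H(\nu|\rho)\}.$$
For a map $v:\Omega\to[0,\infty)^n$, define
$$W_v(\alpha,\alpha')=\min \mathrm E\,d_{v(X)}(X,X'),$$
where the minimum is over couplings of $X\sim\alpha$ and $X'\sim\alpha'$. Transport costs of this kind are due to Marton [13].

The key lemma, proved in Section 3.2, turns a failure of concentration into a function with a large one-coordinate response.

**Lemma 2.** *[Extremal pairs] Let $f$ have weights $w$ with $|w|\le s$, and let $\lambda>0$, $B\ge0$.*

*(a) Suppose that $\log\mu e^{f-\mu f-\lambda|w|^2}>B$. Then there are $\rho\in\mathcal T(\mu)$, a law $\nu$, a map $v$, and a function $F$ with weights $\tilde v$, such that $|v|,|\tilde v|\le s$ and, with $S=\nu|v|^2$,*
$$W_v(\nu,\rho)>H(\nu|\rho)+B,\qquad\rho|\tilde v|^2\le S,\qquad\lambda S<\Gamma_\rho(F).$$

*(b) Suppose that $\log\mu e^{\mu f-f}>\lambda\mu|w|^2+B$. Then there are $\rho\in\mathcal T(\mu)$, a law $\nu$, and a function $F$ with weights $v$, such that $|v|\le s$ and, with $S=\rho|v|^2$,*
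$$W_v(\rho,\nu)>H(\nu|\rho)+B,\qquad\lambda S<\Gamma_\rho(F)+\tfrac12\sqrt{S\,\Gamma_\rho(F)}.$$

*(c) Under the marginal bound $b$ of Theorem 2, both statements hold with $\rho\in\mathcal P(\mu)$, if their last inequalities are replaced by*
$$2b\lambda S<\big(\sqrt{\Gamma_\rho(F)}+\tfrac12\sqrt S\big)^2 .$$

We also use the following implication:
$$\operatorname{Var}_\rho\Big(\sum_ig_i(Y_i)\Big)\le\eta\sum_i\rho g_i^2\ \text{ for all }(g_i)\quad\Longrightarrow\quad\Gamma_\rho(f)\le\eta\operatorname{Var}_\rho f.\tag{3.1}$$
To see it, take $g_i=\mathrm E_\rho[f\mid Y_i]-\rho f$ and apply the Cauchy–Schwarz inequality to $\Gamma_\rho(f)=\operatorname{Cov}_\rho(f,\sum_ig_i)$.

**Proof of Theorem 1:** By Lemma 4 below and (3.1),
$$\Gamma_\rho(f)\le L:=C_0V^3,\qquad f\in\mathcal L,\ \rho\in\mathcal T(\mu),\tag{3.2}$$
where $C_0\ge1$ is absolute. Let $A_*$ be the least constant for which (2.2) holds on $\mathcal T(\mu)$. It is finite, since functions in $\mathcal L$ have oscillation at most $\sqrt n$. We bound $A_*$ in terms of itself.

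*Step 1: Transport with small average weights.* Let $\rho\in\mathcal T(\mu)$, and let $(\alpha,\alpha')$ be $(\nu,\rho)$ or $(\rho,\nu)$. We claim that, if $|v|\le s$ and $\alpha|v|^2\le\varepsilon^4s^2$, then
$$W_v(\alpha,\alpha')\le H(\nu|\rho)+1+4A_*\varepsilon^2s^2.\tag{3.3}$$

Write $\alpha=q_1\alpha_1+q_2\alpha_2$ by conditioning on $\{|v|\le\varepsilon s\}$ and its complement, omitting a term of mass zero. Put $t_1=\varepsilon s$ and $t_2=s$. Markov's inequality gives $q_2\le\varepsilon^2$, so $\sum_kq_kt_k^2\le2\varepsilon^2s^2$.

The Gibbs formula gives $|\alpha_k f-\rho f|\le2\sqrt{A_*H(\alpha_k|\rho)}$ for $f\in\mathcal L$, and likewise for $\alpha'$. By Lemma 3 below,
$$W_v(\alpha_k,\alpha')\le2t_k\sqrt{A_*}\Big(\sqrt{H(\alpha_k|\rho)}+\sqrt{H(\alpha'|\rho)}\Big).$$
Also $\sum_kq_kH(\alpha_k|\rho)\le H(\alpha|\rho)+\log2$. Mixing the two couplings and using the Cauchy–Schwarz inequality, we get
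$$W_v(\alpha,\alpha')\le2\sqrt{2A_*}\,\varepsilon s\Big(1+\sqrt{H(\nu|\rho)}\Big),$$
which implies (3.3).

*Step 2: Self-improvement.* Let $f\in\mathcal L$ and $s>0$. Apply Lemma 2 to $sf$, and to any member of $\mathcal T(\mu)$ in place of $\mu$, with
$$\lambda=2L/\varepsilon^4,\qquad B=1+4A_*\varepsilon^2s^2 .$$
If the hypothesis of (a) or (b) held, then (3.2) and $S\le s^2$ would give $\lambda S<2Ls^2$, that is, $S<\varepsilon^4s^2$. The lower bound on $W_v$ would then contradict (3.3). Therefore, under every member of $\mathcal T(\mu)$, the variable $\xi=f-\mathrm Ef$ satisfies
$$\mathrm Ee^{t\xi}\le e^{1+at^2},\qquad a=\lambda+4A_*\varepsilon^2,\quad t\in\mathbb R .$$
For $at^2\ge1$, this is at most $e^{2at^2}$. For $at^2<1$, the power series and $\mathrm E\xi=0$ give
$$\mathrm Ee^{t\xi}\le1+at^2\,\mathrm Ee^{|\xi|/\sqrt a}\le1+2e^2at^2 .$$
Thus $A_*\le15(\lambda+4A_*\varepsilon^2)$. Taking $\varepsilon^2=1/120$ gives $A_*\le30\lambda=CV^3$, which proves (2.2).

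*Step 3: Convex distance.* Put $m=\rho D_{\mathcal A}$. By (2.2),
$$\rho(\mathcal A)\le e^{-m^2/(4A)},\qquad\rho(D_{\mathcal A}\ge r)\le e^{-(r-m)_+^2/(4A)} .$$
Their product gives (2.3).

Conversely, if $f\in\mathcal L$ and $f(x)\ge c+r$, then $D_{\{f\le c\}}(x)\ge r$. So (2.3) bounds the probability that $f$ deviates from a median by at least $r$ by $4e^{-r^2/(8A)}$. Integration gives $\operatorname{Var}_\rho f\le32A$. ∎

**Proof of Theorem 2:** Take $B=0$ in Lemma 2. If the first inequality in (2.5) fails, part (a) with $\lambda=K$ gives $KS<\Gamma_\rho(F)\le KS$. If the second fails, part (b) with $\lambda=2K$ gives $2KS<(K+\sqrt K/2)S$. Both are impossible.

For the version on $\mathcal P(\mu)$, part (c) gives $2b\lambda S<9KS/4$, which is impossible for $\lambda\ge2K/b$. Applying (2.5) to positive multiples of $f$ gives (2.2), and Step 3 above gives (2.3). ∎

**Proof of Corollary 1:** If $g_i\ge0$, then $\sum_ig_i(x_i)$ has weights $w_i(x)=g_i(x_i)$. Splitting general $g_i$ into positive and negative parts verifies the hypothesis of (3.1) with $\eta=2P$. This proves the first assertion.

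If $Y^{(i)}$ is obtained by resampling $Y_i$ given the other coordinates, the Glauber Dirichlet form is $\sum_i\mathrm E(f(Y)-f(Y^{(i)}))_+^2\le \mathrm E|w|^2$. This proves the second. ∎

**Proof of Corollary 2:** The function $Z$ is convex and $n^{-1/2}$-Lipschitz on $\mathbb R^n$. The absolute values of the coordinates of a subgradient, multiplied by $M$, are weights for $Z$. Hence $\sqrt nZ/M\in\mathcal L$, and Chernoff's bound applies.

For linear weights, $Z$ is the maximum of $2p$ centered variables whose moment generating functions are at most $e^{AM^2t^2/n}$. This gives the bound on $\mathrm EZ$. ∎

### 3.2. Some lemmas

**Lemma 3.** *[Kantorovich potentials] There are functions $u,F$ such that $W_v(\alpha,\alpha')=\alpha u-\alpha'F$ and*
$$F(x)=\max_{y\in\operatorname{supp}\alpha}\{u(y)-d_{v(y)}(y,x)\}.$$
*Moreover, $W_v(\alpha,\alpha')\le\alpha F-\alpha'F$, and $F$ has weights $\tilde v$ with*
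$$|\tilde v|\le\max_{\operatorname{supp}\alpha}|v|,\qquad\alpha'|\tilde v|^2\le\alpha|v|^2 .$$

**Proof:** The first assertion is linear programming duality. The second follows from $F\ge u$ on $\operatorname{supp}\alpha$.

If $y$ attains the maximum at $x$, then $F(x)-F(x')\le d_{v(y)}(x,x')$ for every $x'$. Set $\tilde v(x)=v(y)$ for a maximizer $y$ with the smallest $|v(y)|$. Under an optimal coupling, $X$ almost surely attains the maximum at $X'$. Hence $|\tilde v(X')|\le|v(X)|$. ∎

We now prove Lemma 2. Maximizing the deficit of a transport inequality is an idea used in [11]. Here we maximize over the reference law as well.

**Proof of Lemma 2:** For $I\subset[n]=\{1,\dots,n\}$, let $\mathcal T_I$ consist of the laws in $\mathcal T(\mu)$ under which all coordinates outside $I$ are constant. This set is compact and closed under external fields.

Given $\nu\ll\rho$, a function $F$ and a coordinate $j$, let $\nu_j,\rho_j$ be the marginals and $\nu^a,\rho^a$ the laws conditioned on $Y_j=a$. On the support of $\rho_j$, put
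$$g_j(a)=\frac{\nu_j(a)}{\rho_j(a)}-1,\qquad G_j(a)=\rho^aF-\rho F.$$
With $H_j=H(\nu_j|\rho_j)$, the chain rule reads
$$\sum_a\nu_j(a)H(\nu^a|\rho^a)=H(\nu|\rho)-H_j.\tag{3.4}$$
For $\rho_{(t)}\propto e^{th(x_j)}\rho$, differentiation at $t=0$ gives
$$\frac d{dt}\rho_{(t)}F=\rho_j(G_jh),\qquad\frac d{dt}H(\nu|\rho_{(t)})=-\rho_j(g_jh).\tag{3.5}$$

*(a)* Let $w^I$ be $w$ with the coordinates outside $I$ set to zero. For $\rho\in\mathcal T_I$ and any law $\nu$, define
$$\Psi_I(\nu,\rho)=W_{w^I}(\nu,\rho)-\lambda\nu|w^I|^2-H(\nu|\rho).$$
This function is upper semicontinuous, so it attains its maximum. Since $\nu f-\mu f\le W_w(\nu,\mu)$, the hypothesis and the Gibbs formula give $\max\Psi_{[n]}>B$. On the other hand, $\Psi_\emptyset\le0$.

Choose a minimal set $I$ with $\max\Psi_I>B$, and a maximizer $(\nu,\rho)$. Put $v=w^I$, and take $u,F,\tilde v$ from Lemma 3 for $W_v(\nu,\rho)$. Only the last inequality in (a) remains to be proved.

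Fix $j\in I$. For $\nu_j(a)>0$, we have $\rho^a\in\mathcal T_{I\setminus\{j\}}$. Minimality and weak duality give
$$B\ge\Psi_{I\setminus\{j\}}(\nu^a,\rho^a)\ge\nu^au-\rho^aF-\lambda\nu^a(|v|^2-v_j^2)-H(\nu^a|\rho^a).$$
Average with respect to $\nu_j$, and use (3.4) and $\Psi_I(\nu,\rho)>B$. The result is
$$\lambda\nu v_j^2+H_j<\rho_j(g_jG_j).\tag{3.6}$$

Next, weak duality gives
$$\nu u-\rho_{(t)}F-\lambda S-H(\nu|\rho_{(t)})\le\Psi_I(\nu,\rho_{(t)})\le\Psi_I(\nu,\rho),$$
with equality at $t=0$. The derivative of the left side therefore vanishes there. Since $h$ is arbitrary, (3.5) yields $g_j=G_j$. Summing (3.6) over the nonempty set $I$ gives $\lambda S<\Gamma_\rho(F)$.

*(b)* Define
$$f_I(x)=\max_v\ \min_y\{f(y)+d_v(x,y)-\lambda|v|^2\}.$$
Here $y$ agrees with $x$ outside $I$, and $v$ ranges over vectors supported in $I$ with $|v|\le s$ and $0\le v_i\le1/(2\lambda)$.

We have $f_\emptyset=f$ and $f_{[n]}\ge f-\lambda|w|^2$. For the latter, choose $v_i=\min\{w_i(x),1/(2\lambda)\}$ and note that $w_i-v_i+\lambda v_i^2\le\lambda w_i^2$.

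Now put
$$\Psi_I(\nu,\rho)=\rho f_I-\nu f-H(\nu|\rho),\qquad\rho\in\mathcal T_I .$$
Again $\max\Psi_{[n]}>B$ and $\Psi_\emptyset\le0$. Choose a minimal $I$ with $\max\Psi_I>B$, and a maximizer $(\nu,\rho)$.

Let $z$ be the values fixed by $\rho$ outside $I$. Put $F(x)=f_I(x_I,z)$, and let $v(x)$ be a corresponding maximizing vector. By the triangle inequality, $F$ has weights $v$. On the support of $\rho$,
$$F(x)-f(y)\le d_{v(x)}(x,y),\qquad f_{I\setminus\{j\}}\ge F+\lambda v_j^2\quad(j\in I).$$
The second inequality follows by setting $v_j$ to zero and restricting $y$ to $y_j=x_j$. The first gives $W_v(\rho,\nu)>H(\nu|\rho)+B$.

Let $\beta_j(a)=\rho^av_j^2$. Averaging $\Psi_{I\setminus\{j\}}(\nu^a,\rho^a)\le B$ as before, we obtain
$$\lambda\rho v_j^2+H_j<-\rho_j\big(g_j(G_j+\lambda\beta_j)\big).\tag{3.7}$$
Maximality and (3.5) now give $g_j=-G_j$. Since $0\le\beta_j\le1/(4\lambda^2)$,
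$$\sum_j\rho_j\big((\lambda\beta_j)^2\big)\le S/4.\tag{3.8}$$
Summing (3.7) and applying the Cauchy–Schwarz inequality proves (b).

*(c)* Repeat both constructions within $\mathcal P(\mu)$. Inequalities (3.6)–(3.8) remain valid, since external fields were used only to obtain $g_j=\pm G_j$.

We have $1+g_j\le1/b$, and the second derivative of $r\log r$ is at least $b$ on $(0,1/b]$. Hence $H_j\ge b\rho_j(g_j^2)/2$, and
$$\rho_j(g_jG)-H_j\le\rho_j(G^2)/(2b)\qquad\text{for every }G.$$
Insert this in (3.6) or (3.7), sum over $I$, and use (3.8) in the second case. ∎

The next lemma removes any dependence on small marginal probabilities from Theorem 1.

**Lemma 4.** *[Additive statistics] Under (2.1), with $V\ge1$, every $\rho\in\mathcal T(\mu)$ satisfies*
$$\operatorname{Var}_\rho\Big(\sum_ig_i(Y_i)\Big)\le C_0V^2\sum_i\rho g_i^2$$
*for all functions $g_i$, where $C_0$ is absolute.*

**Proof:** We use two elementary facts.

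(i) If $0\le q_i\le c^2$ and $Q=\sum_iq_i(x_i)$, then $\sqrt Q$ has weights $q_i(x_i)/\sqrt{Q(x)}$, taken as zero where $Q=0$. Their norm is at most $c$.

(ii) If $f$ has weights of norm at most $t$, then its standard deviation under any law in $\mathcal T(\mu)$ is at most $t\sqrt V$. Consequently, every event of probability at least $q$ contains a point where $f$ is within $t\sqrt{V/q}$ of its mean.

By separating signs and rescaling, assume that $g_i\ge0$ and $\sum_i\rho g_i^2\le1$. It suffices to treat $g_i1\{g_i>2\}$ and $g_i1\{g_i\le2\}$ separately.

*Large values.* Let $R=\sum_i1\{g_i>2\}$. Then $\sqrt R\in\mathcal L$ and $\rho(R=0)\ge3/4$. For a value $a$ of positive probability with $g_j(a)>2$, the law
$$\rho'=\tfrac12\rho(\cdot\mid Y_j=a)+\tfrac12\rho(\cdot\mid Y_j\ne a)$$
belongs to $\mathcal T(\mu)$ and has $\rho'(R=0)\ge3/8$. By (ii), $\rho'R\le V+8V/3$, so $\mathrm E_\rho[R\mid Y_j=a]\le8V$. Therefore
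$$\mathrm E_\rho\Big(\sum_jg_j1\{g_j>2\}\Big)^2\le\sum_j\mathrm E_\rho\big[Rg_j^21\{g_j>2\}\big]\le8V.$$

*Small values.* Now assume $0\le g_i\le2$, and put $F=\sum_ig_i$ and $Q=\sum_ig_i^2$. The function $F$ has weights $w_i(y)=g_i(y_i)$. For $t\ge2$,
$$F_t(x)=\max_{y:\,Q(y)\le t^2}\{F(y)-d_{w(y)}(y,x)\}$$
has weights of norm at most $t$ and equals $F$ on $\{Q\le t^2\}$. With $m=\rho F_2$, the Markov and Chebyshev inequalities show that
$$\mathcal E=\{Q\le4,\ |F-m|\le4\sqrt V\}$$
has $\rho(\mathcal E)\ge1/2$.

Let $\theta_0=1/(130V)$, and suppose that $\rho e^{\theta(F-m)}=4$ for some $|\theta|\le\theta_0$. Since $F$ is additive, the law $\rho'=e^{\theta(F-m)}\rho/4$ belongs to $\mathcal T(\mu)$. It satisfies $\rho'(\mathcal E)\ge1/16$. With $t=14\sqrt V$, facts (i) and (ii) give
$$\rho'\sqrt Q\le10\sqrt V,\qquad|\rho'F_t-m|\le60V.$$
By Chebyshev's inequality, each of $\{Q\le t^2\}$ and $\{|F_t-m|\le88V\}$ has $\rho'$-probability at least $3/4$. Hence
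$$\tfrac12\le\rho'(|F-m|\le88V)\le e^{88/130}/4<\tfrac12,$$
a contradiction. By continuity, $\rho e^{\pm\theta_0(F-m)}<4$, and so $\operatorname{Var}_\rho F\le8/\theta_0^2$. ∎

### 3.3. Concentration for attractive models and matchings

We verify (2.4) by exchanging parts of two independent samples. The exchanges themselves are known: see cluster swapping in [19] and alternating paths in [14]. Both sides of (2.4) are continuous in $\rho$, so it suffices to consider finite external fields.

**Lemma 5.** *[Switching] Let $Y,Y'$ be independent with law $\rho$. Let $\mathcal C$ be a jointly defined random partition of $[n]$, and let $C_i$ be the block containing $i$. Suppose that, for every set $C$, the law of $(Y,Y')$ on the event $\{C\in\mathcal C\}$ is invariant under exchanging $Y_C$ and $Y'_C$. If*
$$\mathrm E[|C_i|^2\mid Y_i,Y_i']\le K\qquad\text{for all }i,$$
*then $\rho$ satisfies (2.4).*

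**Proof:** Let $G_i=\mathrm E[f\mid Y_i]-\mathrm Ef$, $\delta_i=G_i(Y_i)-G_i(Y_i')$ and $\delta_C=\sum_{i\in C}\delta_i$. Let $Y^C$ be $Y$ with its coordinates in $C$ taken from $Y'$. The exchange reverses the sign of $\delta_C$, so
$$\Gamma_\rho(f)=\mathrm E\sum_{C\in\mathcal C}f(Y)\delta_C=\mathrm E\sum_{C\in\mathcal C}\big(f(Y)-f(Y^C)\big)(\delta_C)_+\le \mathrm E\sum_jw_j(Y)(\delta_{C_j})_+ .$$
The same symmetry gives
$$\mathrm E\sum_j(\delta_{C_j})_+^2=\frac12\mathrm E\sum_{C\in\mathcal C}|C|\delta_C^2\le\frac12\sum_i\mathrm E\big[|C_i|^2\delta_i^2\big]\le K\,\Gamma_\rho(f).$$
The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Theorem 3:** External fields preserve both the form (2.6) and $\chi$, so it suffices to verify (2.4) for $\mu$. Put $\phi_{ji}(c,a)=\phi_{ij}(a,c)$ and
$$J_{ij}=\log\frac{\phi_{ij}(M,M)\phi_{ij}(0,0)}{\phi_{ij}(M,0)\phi_{ij}(0,M)},\qquad\Delta=\max_i\sum_{j\ne i}(1-e^{-J_{ij}}).$$

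*Step 1: A bound on $\Delta$.* Restrict every coordinate to $\{0,M\}$ and cancel the linear terms by external fields. This gives a member of $\mathcal T(\mu)$ that is a zero-field Ising model with couplings $J_{ij}/4$. Its correlations are nondecreasing in the couplings [12], so $\langle\sigma_i\sigma_j\rangle_0\ge\tanh(J_{ij}/4)$. Therefore
$$\chi\ge1+\sum_{j\ne i}\tanh(J_{ij}/4).$$
Since $1-e^{-J}\le4\tanh(J/4)$, we get $\Delta\le4(\chi-1)$.

*Step 2: The partition.* Let $Y,Y'$ be independent with law $\mu$. For each pair $e=\{i,j\}$, put
$$\Phi_e=\phi_{ij}(Y_i,Y_j)\phi_{ij}(Y_i',Y_j'),\qquad\Phi_e'=\phi_{ij}(Y_i,Y_j')\phi_{ij}(Y_i',Y_j).$$
With independent uniform variables $U_e$ on $(0,1)$, call $e$ open if $U_e>\Phi_e'/\Phi_e$. Let $\mathcal C$ be the partition into open clusters.

In the joint law, an open pair has weight $(\Phi_e-\Phi_e')_+$ and a closed pair has weight $\min(\Phi_e,\Phi_e')$. Exchanging the samples on a cluster preserves all these weights, as Lemma 5 requires. By attractiveness, an open pair satisfies $(Y_i-Y_i')(Y_j-Y_j')>0$.

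*Step 3: Exploring a cluster.* Fix a vertex $r$ and condition on $Y_r,Y_r'$. If they are equal, then $|C_r|=1$. By symmetry, assume $Y_r>Y_r'$. Then
$$\Sigma:=\sum_{j\in C_r}(Y_j-Y_j')\ge|C_r|.$$

Initially only $r$ is reached. At each step, take the first untested pair $e=\{i,j\}$ with $i$ reached and $j$ not reached. The values $Y_i>Y_i'$ are known, and
$$R(y)=\phi_{ij}(Y_i,y)/\phi_{ij}(Y_i',y)$$
is nondecreasing, with $R(M)/R(0)\le e^{J_{ij}}$. Reveal
$$\ell=\min\{y:R(y)\ge U_eR(Y_j)\}$$
and whether $Y_j'<\ell$. The latter event says exactly that $e$ is open. If it occurs, also reveal $Y_j,Y_j'$ and mark $j$ as reached. At termination, the reached set is $C_r$.

With $R(-1)=0$, the conditional probability of the value $\ell$ given $Y_j=y$ is
$$1\{y\ge\ell\}\,\frac{R(\ell)-R(\ell-1)}{R(y)}.\tag{3.9}$$
Thus each observation has a likelihood that is a function of $Y_j$ times a function of $Y_j'$. Given the history $\mathcal F_k$ after $k$ steps, the two samples remain independent, with laws in $\mathcal T(\mu)$.

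*Step 4: A martingale.* Let $Z_k=\mathrm E[\sum_j(Y_j-Y_j')\mid\mathcal F_k]$. By the definition of $\chi$, we have $|Z_0|\le\chi$.

At termination, every pair $\{i,j\}$ with $i\in C_r$ and $j\notin C_r$ has been tested and is closed. By (3.9), its interaction multiplied by its likelihood is proportional to $\phi_{ij}(Y_i',y)1\{y\ge\ell\}$ in both samples. The two conditional laws outside $C_r$ therefore coincide, and the terminal value of the martingale is $\Sigma$. In particular, $\mathrm E|C_r|\le\mathrm E\Sigma\le\chi$.

Consider a step that tests $\{i,j\}$. It gives information only through $(Y_j,Y_j')$, so the definition of $\chi$ places $Z_{k+1}$ in an $\mathcal F_k$-measurable interval of length $2\chi$. The outcome $\ell=0$ forces $e$ to be closed and has conditional probability at least $e^{-J_{ij}}$. On this outcome $Z_{k+1}$ takes a single value. Hence
$$\operatorname{Var}(Z_{k+1}\mid\mathcal F_k)\le4\chi^2(1-e^{-J_{ij}}).$$
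Each tested pair starts at a vertex of $C_r$ and is tested once. Summing the conditional variances gives
$$\mathrm E|C_r|^2\le \mathrm E\Sigma^2\le\chi^2+4\chi^2\Delta\,\mathrm E|C_r|\le\chi^2+4\Delta\chi^3\le16\chi^4 .$$
This estimate plays the role of the tree-graph bound in percolation [4]. Lemma 5 and Theorem 2 finish the proof. ∎

**Proof of Theorem 4:** An external field only changes the vertex weights, so it suffices to verify (2.4) for the given law. Take two independent matchings. Their symmetric difference consists of vertex-disjoint alternating paths and cycles. The vertices with $Y_i\ne Y_i'$ are exactly the endpoints of the paths.

Let the two endpoints of each path form a block, and let all other blocks be singletons. Exchanging the matchings along one path preserves their joint weight and their symmetric difference. It exchanges $Y_i$ and $Y_i'$ at the two endpoints and changes no other value. Lemma 5 applies with $K=4$, and Theorem 2 gives the rest. ∎

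## 4. Conclusions

On finite product spaces, a variance bound for data-dependent weights under all external fields is equivalent, up to a polynomial change of constants, to Talagrand's inequality under those fields. A one-coordinate criterion gives explicit bounds for attractive pairwise models and random matchings, and hence for weighted sums of such observations.

We do not claim that the exponents in $V^3$ and $\chi^4$ are optimal. The bounds for weighted sums depend on the range of the observations, so they do not cover untruncated negative binomial data. Strongly Rayleigh laws are closed under external fields, and Theorem 1 reduces their convex distance inequality to a variance bound. We have not proved that bound for the whole class.
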